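# Counting Nash equilibria on the ladder and the circular ladder with alternating words

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Sánchez Muñoz and Mc Gettrick on the number of pure Nash equilibria (NE) of a two-choice anti-coordination game, with generic payoffs, on the ladder and the circular ladder with $2n$ players. This number is asymptotic to $C\varphi^n$, where $\varphi$ is the golden ratio. On the circular ladder $C=1$, while on the ladder $C$ takes one of two smaller values, depending on the payoffs. With at most two exceptions, the equilibria are encoded by a single family of words in the letters $+,-,0$. Counting these words gives exact formulas for both parities of $n$, including a term of period three that the original closed formulas for the circular ladder omit.

*Keywords*: graphical game; pure Nash equilibrium; ladder graph; circular ladder; Fibonacci numbers

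Subject Classification: 91A43, 05A15.

## 1 Introduction

In a graphical game [Kearns et al. (2001)] the players occupy the vertices of a graph and interact only with their neighbours. In the anti-coordination version each player gains by acting differently from those neighbours (see for example [Kun et al. (2013)]).

The pure NE of such a game on the ladder and the circular ladder were counted in [Sánchez Muñoz and Mc Gettrick (2021)]. There are two essentially different ranges of payoffs. For each, those authors list blocks of four players and solve a system of recurrences for chains of blocks. They then close the ladder by summing over 10 or 16 pairs of end blocks. Three of their four counts are carried out for even $n$ only.

We know of no later proof of the whole theorem, but parts of it appear elsewhere in other terms. In one range the equilibria are the maximal independent sets of the graph [Moraes (2021), Corollary 5], a link familiar from public goods games [Bramoullé and Kranton (2007)]. For the ladder these sets were counted in [Stevanović (2001)]; see also [Axelrod et al. (2025)] for related graphs. For the circular ladder, a comment of Weisstein in [OEIS, A007040] records that they are as numerous as the cyclic binary strings with no run longer than two. Those strings were counted in [Agur et al. (1988)] and [Moser (1993)].

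The number sequences below are therefore known. Our contribution is to reduce all four counts to one family of words. In the first range we take differences of strategies along the ladder, and in the second we take them across it. The words are then counted once on a line and once on a circle. This removes the blocks, the systems of recurrences and the sums over end blocks. None of the results cited above is used in the proof.

## 2 Definition of the game

The *ladder* ($n\ge2$) consists of a top and a bottom row, each a path on $n$ vertices, with the $i$-th vertices of the two rows joined by a *rung*. Its four vertices of degree two are the *corners*. In the *circular ladder* ($n\ge 3$) the rows are cycles, indices are read modulo $n$, and there are no corners.

Each vertex is a player, who chooses $a$ or $b$ and receives the average, over all neighbours, of the following payoffs.

| | neighbour plays $a$ | neighbour plays $b$ |
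|---|:-:|:-:|
| player chooses $a$ | $p$ | $q$ |
| player chooses $b$ | $r$ | $s$ |

A profile of choices is a NE if no player gains by switching alone. As in the original paper, we count pure profiles of labelled players and assume

$$x=r-p>0,\qquad y=q-s>0,\qquad y/x\notin\{1/2,\,1,\,2\}. \tag{1}$$

The last condition is what *generic* means here.

Let $\varphi=(1+\sqrt5)/2$, and put

$$F_n=\frac{\varphi^n-(-\varphi)^{-n}}{\sqrt5},\qquad W_n=\varphi^n+(-\varphi)^{-n}+2\cos\frac{2\pi n}{3}.$$

Thus $F_n$ is the $n$-th Fibonacci number. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise.

**Theorem.** *Under (1), the number of pure NE is as follows.*

| | ladder, $n\ge2$ | circular ladder, $n\ge3$ |
|---|:-:|:-:|
| $1/2<y/x<2$, $y\ne x$ | $2F_{n-1}+[n\text{ odd}]$ | $W_n+2[n\text{ even}]$ |
| $y/x<1/2$ or $y/x>2$ | $2F_n$ | $W_n$ |

*In particular, each count is asymptotic to $C\varphi^n$. In both rows $C_{circ}=1>C_{ladder}$, where $C_{ladder}=2/(\sqrt5\,\varphi)$ in the first row and $C_{ladder}=2/\sqrt5$ in the second.*

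The proof starts from the best responses. Suppose that $\alpha$ neighbours of a player choose $a$ and $\beta$ choose $b$. The player's payoff from $a$ minus that from $b$ is

$$\frac{\beta y-\alpha x}{\alpha+\beta}. \tag{2}$$

Exchanging the names $a$ and $b$ exchanges $x$ and $y$, so we may assume $x>y$. Then (2) is positive if $\alpha=0$ and negative if $\alpha\ge\beta$. Since $\alpha+\beta\in\{2,3\}$, the only other possibility is $(\alpha,\beta)=(1,2)$, where (2) has the sign of $2y-x$. The next two sections treat the two possible signs.

We write $u_i=1$ if the top player of rung $i$ chooses $a$, and $u_i=0$ otherwise. We define $v_i$ in the same way for the bottom player.

A word in the letters $+,-,0$, which stand for $1,-1,0$, is called **alternating** if

- **(A1)** every $0$ has a sign ($+$ or $-$) immediately on each side;
- **(A2)** successive signs, ignoring zeros, are opposite.

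For the ladder, words are *linear*, so (A1) forbids a $0$ at either end. For the circular ladder, words are *cyclic*: the positions are still labelled, but the first follows the last in both conditions.

## 3 Case when $x>y>x/2$

Here the best response is $a$ if $\beta>\alpha$, and $b$ otherwise. Say that two players *agree* if they make the same choice. A profile is then a NE exactly when

> **(R1)** nobody agrees with more than one neighbour, and no corner playing $a$ agrees with any neighbour.

Suppose first that the two players of some rung agree in a NE. Both must disagree with their other neighbours, so the players of any adjacent rung agree on the opposite choice. By induction the rungs are alternately $aa$ and $bb$. In such a *striped* profile everybody agrees with exactly one neighbour, so it is a NE unless a corner plays $a$. Hence there are $[n\text{ odd}]$ striped NE on the ladder and $2[n\text{ even}]$ on the circular ladder.

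It remains to consider the profiles with $v_i=1-u_i$ for all $i$. Take differences **along** the top row:

$$d_i=u_{i+1}-u_i .$$

The word $d$ has one letter for each edge of the row. It always satisfies (A2), since the rises and falls of a binary sequence alternate.

The agreeing pairs of neighbours are exactly the top and bottom edges at the zeros of $d$. So the first half of (R1) says that no two zeros are adjacent. Each end rung of the ladder contains a player choosing $a$, so the second half says that there is no $0$ at an end. Thus (R1) is equivalent to (A1).

Conversely, every alternating word arises from exactly one binary sequence $u$. This sequence goes from $0$ to $1$ at each $+$, goes from $1$ to $0$ at each $-$, and is constant across each $0$. These instructions are consistent by (A2), and they determine $u$ because the word contains a sign.

Therefore *the non-striped NE are in bijection with the alternating words having one letter for each edge of a row.*

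### 3.1 Ladder

The *pattern* of a word is obtained by replacing every sign by $1$. In the linear case, (A1) allows exactly the binary words that begin and end with $1$ and avoid $00$. There is one such pattern of length $1$ and one of length $2$. Those of length $m\ge3$ consist of $1$ or $10$ followed by an arbitrary shorter one. So there are $F_m$ of length $m$.

By (A2) each pattern can be given signs in two ways. Hence

$$\#\{\text{linear alternating words of length }m\}=2F_m. \tag{3}$$

A row has $n-1$ edges, so the ladder has $2F_{n-1}+[n\text{ odd}]$ equilibria.

### 3.2 Circular ladder

Now (A1) allows exactly the cyclic binary patterns that avoid $00$. Such a pattern, with $k$ ones, can be given alternating signs in two ways if $k$ is even and in none if $k$ is odd, that is, in $1^k+(-1)^k$ ways.

We sum over patterns by the standard transfer-matrix device [Stanley (2012), Section 4.7]. Let

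$$M_t=\begin{pmatrix}0&t\\1&t\end{pmatrix},$$

with rows and columns indexed by $0,1$. Expanding the trace gives

$$\operatorname{tr}M_t^n=\sum_{e\in\{0,1\}^n}M_t(e_1,e_2)\,M_t(e_2,e_3)\cdots M_t(e_n,e_1).$$

A term vanishes if $e$ contains $00$ cyclically. Otherwise it equals $t^k$, where $k$ is the number of ones in $e$.

The eigenvalues of $M_t$ are the roots of $\lambda^2-t\lambda-t$. They are $\varphi$ and $-1/\varphi$ for $t=1$, and the two primitive cube roots of unity for $t=-1$. Hence

$$\#\{\text{cyclic alternating words of length }n\}=\operatorname{tr}M_1^n+\operatorname{tr}M_{-1}^n=W_n. \tag{4}$$

A row has $n$ edges, so the circular ladder has $W_n+2[n\text{ even}]$ equilibria.

## 4 Case when $x/2>y$

Here the best response is $a$ if $\alpha=0$, and $b$ otherwise. A profile is a NE exactly when

> **(R2)** no two neighbours both play $a$, and everybody playing $b$ has a neighbour playing $a$.

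In particular, no rung of a NE is $aa$. This time take differences **across** the ladder:

$$d_i=u_i-v_i .$$

This is a bijection between the profiles with no rung $aa$ and all words of length $n$. The letter $+$ puts an $a$ on top, $-$ puts an $a$ at the bottom, and $0$ is the rung $bb$.

The first half of (R2) says that adjacent signs are opposite. The second half holds automatically on a rung carrying a sign. On a rung carrying $0$, the top player needs an adjacent $+$ and the bottom player needs an adjacent $-$. So (R2) says that adjacent signs are opposite and that every $0$ lies between two opposite signs. This is (A1) together with (A2).

Therefore *the NE are in bijection with the alternating words having one letter for each vertex of a row.* By (3) there are $2F_n$ of them on the ladder, and by (4) there are $W_n$ on the circular ladder.

All four entries of the table are now proved. The asymptotic statements follow from $F_n\sim\varphi^n/\sqrt5$ and $W_n\sim\varphi^n$. ∎

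## 5 Discussion

The proof explains why the payoffs affect $C_{ladder}$ but not $C_{circ}$. The same words are written on the edges of a row in Section 3 and on its vertices in Section 4. For example, the linear word $+\,0\,-\,+$ encodes

$$\begin{array}{|c|c|c|c|c|}\hline b&a&a&b&a\\ \hline a&b&b&a&b\\ \hline\end{array}\ \text{ in Section 3,}\qquad \begin{array}{|c|c|c|c|}\hline a&b&b&a\\ \hline b&b&a&b\\ \hline\end{array}\ \text{ in Section 4.}$$

A cycle has as many edges as vertices, so the two constants coincide. A path has one edge fewer, which costs a factor $\varphi$.

The best-response rules and the striped equilibria already occur in [Sánchez Muñoz and Mc Gettrick (2021)], and our ladder counts agree with equations (16), (17) and (39) of its arXiv version. Since the payoffs enter our proof only through (2), it also covers their extension to different games on different edges with common values of $x$ and $y$.

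Their formulas (30) and (48), for the circular ladder with even $n$, lack the term $2\cos(2\pi n/3)$ and so are not exact. Their appendices notice this periodic discrepancy and replace it by its mean, which is zero. For the cube ($n=4$) those formulas give $9$ and $7$, whereas the true counts are $8$ and $6$. Their asymptotic conclusions are unaffected.

## 6 Further study

At the three ratios excluded in (1), some players can be indifferent, and the conclusion of the theorem can fail. For $x=y$ the corner condition disappears from (R1). On the ladder, both striped profiles are then NE. The other NE are given by a choice of $u_1$ and any pattern of length $n-1$ avoiding $00$. Adding a $1$ at each end shows that there are $F_{n+1}$ such patterns. The total is $2F_{n+1}+2$, so that $C_{ladder}=2\varphi/\sqrt5>1$.

We have not treated the ratios $y/x=1/2$ and $y/x=2$. It would be interesting to find an equally simple encoding for them, or for grids with more than two rows.

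## References

Agur, Z., Fraenkel, A. S. and Klein, S. T. (1988). The number of fixed points of the majority rule. *Discrete Mathematics* 70, 295–302.

Axelrod, L., Bickel, N., Halfpap, A., Hawranick, L., Parker, A. and Swain, C. (2025). Statistics of maximal independent sets in grid-like graphs. arXiv:2506.22317. (Cited from memory.)

Bramoullé, Y. and Kranton, R. (2007). Public goods in networks. *Journal of Economic Theory* 135, 478–494.

Kearns, M., Littman, M. L. and Singh, S. (2001). Graphical models for game theory. *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*, 253–260.

Kun, J., Powers, B. and Reyzin, L. (2013). Anti-coordination games and stable graph colorings. arXiv:1308.3258.

Moraes, J. C. (2021). A note on the pure Nash equilibria for evolutionary games on networks. arXiv:2111.07363.

Moser, W. (1993). Cyclic binary strings without long runs of like (alternating) bits. *Fibonacci Quarterly* 31(1), 2–6.

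OEIS. *The On-Line Encyclopedia of Integer Sequences*, entry A007040, with a comment by E. W. Weisstein (2017).

Sánchez Muñoz, V. and Mc Gettrick, M. (2021). Nash equilibria in certain two-choice multi-player games played on the ladder graph. *International Game Theory Review*, doi:10.1142/S0219198920500206; arXiv:2101.09103.

Stanley, R. P. (2012). *Enumerative Combinatorics*, Volume 1, second edition. Cambridge University Press.

Stevanović, D. (2001). On the number of maximal independent sets of vertices in star-like ladders. *Fibonacci Quarterly* 39(3), 211ff.
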